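# Reweighted Neighborhood Gradient Clustering: Exact Decentralized Learning over Non-IID Data with One Stored Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD is biased when the agents hold different data, and the standard remedies store a second model-sized vector. Neighborhood Gradient Clustering (NGC) stores no such vector and exchanges cross-gradients instead. We ask whether some fixed choice of its weights removes the bias altogether. The answer is yes on the ring, the chain and the torus, the three topologies of the NGC benchmarks. With one stored vector and one gradient evaluation per agent and iteration, reweighted NGC solves noise-free strongly convex problems exactly, at a constant step size and from any initialization. For smooth non-convex losses, $N$ agents and diameter $D$, it attains the rate $\mathcal O(1/\sqrt{NK}+D/K)$ after $K$ iterations, which is the order of the known lower bound. Heterogeneity enters only through the gradients at the starting point. The weights are polynomially bounded, and on the ring and the chain their signs follow a paperfolding sequence. We also determine the limits of the approach. A tree admits exact weights if and only if no two vertices of degree at least three are adjacent. Model-variant cross-gradients alone never suffice, unless one agent is adjacent to all the others.

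## 1. Introduction

In decentralized learning, agents train one model on their combined data while communicating only with their neighbors in a graph. The basic method, D-PSGD (Lian et al., 2017), alternates local gradient steps with gossip averaging, and each agent keeps a single model-sized vector. For non-IID data the local gradients do not vanish at the common minimizer. A constant step size then leaves a bias, and the convergence rate degrades with the heterogeneity (Koloskova et al., 2020).

Many methods remove this bias by storing more. EXTRA (Shi et al., 2015) and $D^2$ (Tang et al., 2018) keep a correction term. Gradient tracking (Nedić et al., 2017) keeps an estimate of the average gradient. Donato Ridgley et al. (2021) give methods that converge from any initialization. Push-pull methods (Pu et al., 2021; You & Pu, 2025) move models and gradients along separate subgraphs. Lu & De Sa (2021) prove a lower bound of order $1/\sqrt{NK}+D/K$ and approach it with DeTAG, which combines tracking with accelerated gossip. All of these methods hold at least two vectors per agent. So does the extrapolation of Versini et al. (2026), which reduces the bias by combining two runs. Sundararajan et al. (2019, Corollary 6) prove that two vectors are necessary for linear time-invariant methods in which all agents apply the same rule.

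Cross-gradient methods take another route. Esfandiari et al. (2021) let each agent evaluate its gradient at its neighbors' models. Aketi et al. (2022) propose NGC, which combines these cross-gradients with fixed weights and needs no more memory than D-PSGD. NGC performs well on skewed data, but its guarantee depends on a uniform heterogeneity bound, and its stated rate requires that bound to shrink with $K$. Its weights are inherited from the gossip matrix, although its protocol would run with any others. This leads to our question: *Can the weights of NGC be chosen so that the non-IID bias disappears, with no extra stored vector and no loss of speed?*

In this paper, we allow the weights to be signed and to differ between agents. Each agent stores one vector, but it sees several. We use this freedom to spread the model and the gradient information over neighboring agents, in such a way that every agent can recover the model.

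**Contributions:**

- We give fixed weights that make NGC exact on the ring, the chain and the torus, with rate $\mathcal O(1/\sqrt{NK}+D/K)$ and no uniform heterogeneity assumption (Theorem 4.2). To our knowledge, no earlier method with fixed weights and one stored vector is exact on these graphs at any rate.
- We characterize the trees that admit exact weights (Theorem 5.1).
- We prove that both communication rounds of NGC are needed for exactness, unless one agent is adjacent to all the others (Theorem 5.3).

The results are theoretical. The weights are computed offline from the graph, and the constants for the ring and the chain are large.

## 2. Background

The agents are the vertices of a connected graph $G$ of diameter $D$. We write $\mathcal N(i)$ for the neighborhood of $i$, including $i$. The goal is to minimize

$$\mathcal F(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\mathbb E_{d^i}\,F_i(x;d^i),\qquad x\in\mathbb R^d .$$

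Agent $i$ carries one vector $x_k^i$ from each iteration to the next. We call it the agent's *register*. The cross-gradient $g^{ij}_k=\nabla F_j(x^i_k;d^j_k)$ is computed by agent $j$ at the register of its neighbor $i$. Without momentum, NGC with gossip matrix $W$ and averaging rate $\gamma$ is

$$x^i_{k+1}=(1-\gamma)x^i_k+\gamma\sum_jw_{ij}x^j_k-\eta\sum_{j}\big[(1-\alpha)w_{ji}\,g^{ji}_k+\alpha\,w_{ij}\,g^{ij}_k\big].\tag{1}$$

The *model-variant* terms $g^{ji}$ are available to agent $i$ once the registers have been exchanged. The *data-variant* terms $g^{ij}$ arrive in a second round.

The matrix $X_k\in\mathbb R^{N\times d}$ has the registers as rows. We put $Q=\mathbf 1\mathbf 1^\top/N$ and $\Pi=I-Q$, and write $\mathbf e_i$ for the standard basis vectors. The symbol $\lesssim$ hides absolute constants.

## 3. Reweighted Neighborhood Gradient Clustering

**Reads and Writes:** A *read* of agent $j$ is a vector $c\in\mathbb R^N$ supported on $\mathcal N(j)$. It specifies a point $X^\top c$ at which $j$ evaluates its gradient. A *write* of $j$ is a vector $b$, also supported on $\mathcal N(j)$. It specifies the multiple of that gradient which each neighbor subtracts.

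**Cross-Gradient Scheme:** A scheme consists of a real matrix $A$, with $a_{ij}=0$ for $j\notin\mathcal N(i)$, and finitely many triples $(j_r,c_r,b_r)$ of an agent, a read and a write. Its update is

$$X_{k+1}=AX_k-\eta\sum_r b_r\,\nabla F_{j_r}(X_k^\top c_r;d_k^{j_r})^\top .\tag{2}$$

No weight depends on $k$ or on the data. Every scheme uses the two communication rounds and the single register of NGC, and (1) is a special case. A scheme is in *data-variant form* if

$$x^i_{k+1}=\sum_ja_{ij}x_k^j-\eta\sum_jq_{ij}\,g_k^{ij}.$$

This is NGC with $\alpha=1$ and nothing changed except the numbers.

**Exactness:** A scheme is *exact* if for every $L$ there is a step size $\eta>0$ with the following property. For all noise-free $L$-smooth losses with strongly convex average, and for every $X_0$, the sequence $X_k$ converges and its limit determines the minimizer $x^*$. That is, $x^*=\Psi(\lim X_k)$ for a map $\Psi$ that depends neither on the losses nor on $X_0$.

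Allowing any $\Psi$ strengthens our impossibility results. In our constructions every agent recovers $x^*$ from its own neighborhood.

### 3.1 The reweighted algorithm

Our constructions give each agent $j$ a single read $c_j$ and a single write $b_j$.

> **Algorithm 1: Reweighted NGC** (agent $j$, iteration $k$)
> 1. Exchange registers with the neighbors.
> 2. Form the local model $y^j_k=\sum_{i\in\mathcal N(j)}(c_j)_i\,x^i_k$.
> 3. Compute $g^j_k=\nabla F_j(y_k^j;d^j_k)$ and exchange it with the neighbors.
> 4. Set $x^j_{k+1}=\sum_{i\in\mathcal N(j)}\big[a_{ji}x^i_k-\eta\,(b_i)_j\,g^i_k\big]$.

Let $C$ have rows $c_j^\top$ and let $B$ have columns $b_j$. In matrix form,

$$Y_k=CX_k,\qquad X_{k+1}=AX_k-\eta B\mathbf G_k.\tag{3}$$

On the ring and the chain, exactness does not even require a new gossip matrix.

**Proposition 3.1.** *Number the agents of a ring or chain $0,\dots,N-1$, where $N\ge3$. Let $A=W$ be the gossip matrix with weight $1/3$ on each edge. Put*

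$$\mathbf r_{-1}=\mathbf e_0,\qquad \mathbf r_i=(i+1)\mathbf e_i-i\,\mathbf e_{i+1}\quad(0\le i\le N-2),\qquad \mathbf r_{N-1}=\mathbf e_{N-1}.$$

*Of the vectors $\mathbf r_{j-1}$ and $\mathbf r_j$, let agent $j$ read with the one of even index and write with the one of odd index. This scheme is exact.*

The proof is in Appendix A.2. At a fixed point, the difference of two adjacent registers measures the gradient flowing across their edge. The extrapolation in the read removes the contribution of this flow.

### 3.2 The folded weights

Gossip needs about $N^2$ steps to cross a chain. Two further ideas reduce this to order $N$.

First, the middle agent holds the model and drives two identical arms. Each arm returns an echo of the model along with its gradients. The middle agent subtracts one return from the other, so the echoes cancel, as in a balanced electrical bridge.

Second, along each arm we replace averaging by

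$$x^p_{k+1}=s_p\,(x_k^{p+1}-x_k^{p-1}),$$

where $s_p=\pm1$ is a paperfolding sequence. The resulting matrix is nilpotent and carries signals in both directions at one hop per step.

The algebra behind this nilpotency is known. It is the folding lemma for continued fractions (see van der Poorten & Shallit, 1992). Related sign matrices appear in Chandler-Wilde et al. (2011), and Blattner (2026) classifies nilpotent tridiagonal sign matrices by folds. Our addition is a bound on the decoded signals that is uniform in the length of the arm (Lemma A.2).

## 4. Convergence Analysis of Reweighted NGC

**Assumption 1 - Lipschitz Gradients:** Each $f_i$ is $L$-smooth, and $\Delta=\mathcal F(x_0)-\inf\mathcal F$ is finite.

**Assumption 2 - Bounded Variance:** Samples are independent across agents and iterations. The stochastic gradients are unbiased, with variance at most $\sigma^2$.

We assume no bound on $\nabla f_i-\nabla\mathcal F$. The only related quantity is the initial value $\zeta_0^2=\frac1N\sum_i\|\nabla f_i(x_0)\|^2$.

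**Balanced Weights:** Suppose that $1$ is a simple eigenvalue of $A$ and that all other eigenvalues lie in the open unit disc. Suppose also that the right and left eigenvectors for $1$ can be normalized so that $\ell^\top v=1$, $Cv=\mathbf 1$ and $\ell^\top B=\mathbf 1^\top/N$. Then

$$R(z)=C(zI-A)^{-1}B-\frac{Q}{z-1}$$

is analytic for $|z|\ge1$. It measures the deviation of (3) from centralized SGD. We call the weights *balanced* if in addition $\Pi R(1)\Pi=0$. They have *lag* at most $T\ge1$ if, on the unit circle,

$$\|R(z)\|\le T,\qquad \|R(z)-R(1)\|\le T^2|z-1|,\qquad \frac1{2\pi}\int_0^{2\pi}\|R(e^{i\omega})\|_F^2\,d\omega\le T.\tag{4}$$

Balanced weights always have finite lag. The balance condition plays the role of the zero at $z=1$ in the transfer functions of Sundararajan et al. (2019).

**Lemma 4.1.** *Let the weights be balanced with lag at most $T$. Let $\eta\le1/(24LT)$ and $X_0=vx_0^\top$. Under Assumptions 1–2,*

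$$\mathcal E_K:=\frac1{NK}\sum_{k=0}^{K-1}\sum_{i=1}^N\mathbb E\|\nabla\mathcal F(y^i_k)\|^2\lesssim\frac{\Delta}{\eta K}+\frac{\eta L\sigma^2}{N}+\frac{T\zeta_0^2}{K}.$$

*The same bound holds with the consensus model $\bar y_k=\frac1N\sum_iy^i_k$ in place of $y_k^i$. Moreover, the scheme is exact, with $y_k^i\to x^*$ for every $i$.*

The proof is in Appendix A.1. Our main theorem, proved in Appendix A.3, shows that the lag can be of the order of the diameter.

**Theorem 4.2.** *On every ring, chain and two-dimensional torus there are balanced weights of size $N^{\mathcal O(1)}$ with lag $T\lesssim D$. With $\eta=\min\{1/(24LT),\sqrt{N\Delta/(L\sigma^2K)}\}$, they give, for all $K\ge1$,*

$$\mathcal E_K\lesssim\sqrt{\frac{L\Delta\sigma^2}{NK}}+\frac{D\,(L\Delta+\zeta_0^2)}{K}.\tag{5}$$

*If each register update incurs a rounding error of norm at most $\varrho$, the bound increases by at most $N^{\mathcal O(1)}\varrho^2/\eta^2$.*

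A nonnegative $L$-smooth loss satisfies $\|\nabla f_i\|^2\le2Lf_i$, which gives the following.

**Corollary 4.3.** *If every $f_i$ is nonnegative, then, however the data are distributed,*

$$\mathcal E_K\lesssim\sqrt{\frac{L\mathcal F(x_0)\sigma^2}{NK}}+\frac{DL\mathcal F(x_0)}{K}.$$

When $\zeta_0^2\lesssim L\Delta$, the rate (5) has the order of the lower bound of Lu & De Sa (2021) for zero-respecting algorithms, which places no limit on memory. Their bound is stated for a worst-case graph of each diameter. For $D=N-1$ that graph is the chain.

**Table 1.** Noise-free rates on a ring. The dependence on $L$, $\Delta$ and $\zeta_0$ is suppressed, and $\zeta$ is a uniform heterogeneity bound.

| Method | Stored vectors | Rate |
|---|---|---|
| D-PSGD (Koloskova et al., 2020) | 1 | $\mathcal O\big((N^2\zeta/K)^{2/3}+N^2/K\big)$ |
| $D^2$ (Alghunaim & Yuan, 2022) | 2 | $\mathcal O(N^2/K)$ |
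| DeTAG (Lu & De Sa, 2021) | at least 2 | $\tilde{\mathcal O}(N/K)$ |
| Reweighted NGC (Theorem 4.2) | 1 | $\mathcal O(N/K)$ |

## 5. Analysis over Graph Topologies

We now ask which other graphs admit exact weights. A *branch vertex* of a tree is a vertex of degree at least three.

**Theorem 5.1.** *A tree admits an exact cross-gradient scheme if and only if no two of its branch vertices are adjacent. In that case there are balanced weights in data-variant form.*

The proof is in Appendix A.4. The positive part applies to every graph with such a spanning tree, and in particular to every graph with a Hamiltonian path. The smallest excluded tree has two adjacent centers with two leaves each.

The weights of Theorem 4.2 use general reads and writes. On the ring and the chain, the data-variant form reaches the same rate if we do not bound the size of the weights (Appendix A.5).

**Proposition 5.2.** *On every ring and chain there are balanced weights in data-variant form with lag $\lesssim N$. Hence they satisfy (5).*

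Finally, neither communication round can be spared (Appendix A.6).

**Theorem 5.3.** *Suppose that no agent is adjacent to all the others. Then every exact scheme has a read that involves another agent's register, and a write that involves another agent's register.*

In particular, no choice of weights makes D-PSGD, or NGC with $\alpha=0$, exact on such a graph.

***Hardware Cost:*** Algorithm 1 needs one backward pass per agent, whereas NGC needs $|\mathcal N(i)|$. As in NGC, messages occupy temporary buffers during an iteration. By Theorem 4.2, a resolution of $\eta\varepsilon/N^{\mathcal O(1)}$ suffices for gradient accuracy $\varepsilon$. This is $\mathcal O(\log N)$ more fractional bits than the resolution $\eta\varepsilon$ of a plain gradient step, however small $\varepsilon$ is.

## 6. Conclusion

With suitable weights, the cross-gradients of NGC replace the second vector of tracking methods. On rings, chains and tori they do so without slowing convergence. On trees, a simple degree condition decides whether exactness is possible. Our impossibility results concern fixed weights, since a register can alternate between roles when the weights vary in time. We leave open the characterization of general graphs, and whether the data-variant form can have lag $\mathcal O(D)$ with polynomially bounded weights.

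## References

Agarwal, A. and Duchi, J. C. Distributed delayed stochastic optimization. *NeurIPS*, 2011.

Aketi, S. A., Kodge, S., and Roy, K. Neighborhood gradient clustering: An efficient decentralized learning method for non-IID data distributions. arXiv:2209.14390, 2022.

Alghunaim, S. A. and Yuan, K. A unified and refined convergence analysis for non-convex decentralized learning. *IEEE Trans. Signal Process.*, 70, 2022.

Blattner, M. Nilpotent tridiagonal matrices with entries in $\{-1,0,1\}$. arXiv:2611.28952, 2026.

Chandler-Wilde, S. N., Chonchaiya, R., and Lindner, M. Eigenvalue problem meets Sierpinski triangle: computing the spectrum of a non-self-adjoint random operator. *Operators and Matrices*, 5, 2011.

Donato Ridgley, I. L., Freeman, R. A., and Lynch, K. M. Self-healing first-order distributed optimization. *IEEE CDC*, 2021.

Esfandiari, Y., Tan, S. Y., Jiang, Z., Balu, A., Herron, E., Hegde, C., and Sarkar, S. Cross-gradient aggregation for decentralized learning from non-IID data. *ICML*, 2021.

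Koloskova, A., Loizou, N., Boreiri, S., Jaggi, M., and Stich, S. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

Lian, X., Zhang, C., Zhang, H., Hsieh, C.-J., Zhang, W., and Liu, J. Can decentralized algorithms outperform centralized algorithms? *NeurIPS*, 2017.

Lu, Y. and De Sa, C. Optimal complexity in decentralized training. *ICML*, 2021.

Nedić, A., Olshevsky, A., and Shi, W. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*, 27(4), 2017.

Olshevsky, A. and Tsitsiklis, J. N. Convergence speed in distributed consensus and averaging. *SIAM J. Control Optim.*, 48(1), 2009.

Pu, S., Shi, W., Xu, J., and Nedić, A. Push-pull gradient methods for distributed optimization in networks. *IEEE Trans. Automat. Control*, 66(1), 2021.

Shi, W., Ling, Q., Wu, G., and Yin, W. EXTRA: An exact first-order algorithm for decentralized consensus optimization. *SIAM J. Optim.*, 25(2), 2015.

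Stich, S. U. and Karimireddy, S. P. The error-feedback framework: SGD with delayed gradients. *JMLR*, 21, 2020.

Sundararajan, A., Van Scoy, B., and Lessard, L. A canonical form for first-order distributed optimization algorithms. *American Control Conference*, 2019. arXiv:1809.08709.

Tang, H., Lian, X., Yan, M., Zhang, C., and Liu, J. $D^2$: Decentralized training over decentralized data. *ICML*, 2018.

van der Poorten, A. J. and Shallit, J. Folded continued fractions. *J. Number Theory*, 40, 1992.

Versini, L., Mangold, P., and Dieuleveut, A. Tight analysis of decentralized SGD: A Markov chain perspective. arXiv:2601.07021, 2026.

Wang, J. and Elia, N. Control approach to distributed optimization. *Allerton Conference*, 2010.

You, R. and Pu, S. Distributed learning over arbitrary topology: Linear speed-up with polynomial transient time. arXiv:2503.16123, 2025.

## A. Appendix

### A.1 Proof of Lemma 4.1

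We compare the local models with a virtual sequence, as in the analysis of delayed SGD by Stich & Karimireddy (2020).

**Notation.** For a sequence of $N\times d$ matrices put $\|Y\|_K^2=\frac1N\sum_{k<K}\mathbb E\|Y_k\|_F^2$. A vector $u$ is identified with $\mathbf 1u^\top$. A rational matrix function $U(z)=\sum_{s\ge0}U_sz^{-s}$, analytic for $|z|\ge1$, acts by $(UY)_k=\sum_{s\le k}U_sY_{k-s}$. Parseval's identity and causality give

$$\|UY\|_K\le\sup_{|z|=1}\|U(z)\|\,\|Y\|_K .$$

Write $\mathbf G_k=\mathbf H_k+\Xi_k$, where $\mathbf H_k$ has rows $\nabla f_i(y^i_k)$. The row averages are $\bar g_k$, $\bar h_k$ and $\bar\xi_k$.

To cover exactness and rounding, we allow any $X_0$ and put $x_0=X_0^\top\ell$. We also add an error $Z_k$ to update $k$, which may depend on the samples up to time $k$. Unrolling (3) gives

$$Y_k=x_0-\eta\sum_{t<k}(\bar g_t+\pi_t)-\eta(R\mathbf G)_k+E_k,$$

$$\pi_t=-Z_t^\top\ell/\eta,\qquad E_k=C(A^k-v\ell^\top)X_0+\sum_{t<k}C(A^{k-1-t}-v\ell^\top)Z_t .\tag{6}$$

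When $X_0=vx_0^\top$ and $Z=0$, both $\pi$ and $E$ vanish.

**The virtual sequence.** Let

$$\Lambda(z)=\frac1{1+T(z-1)}=\sum_{s\ge1}\lambda_sz^{-s},\qquad \Phi=1-\Lambda=T(z-1)\Lambda .$$

The coefficients $\lambda_s=T^{-1}(1-1/T)^{s-1}$ form a probability distribution with mean $T$. Define

$$u_k=x_0-\eta\sum_{t<k}(\bar g_t+\pi_t)-\eta\,(\Lambda QR(1)\mathbf H)_k .$$

Then $u_0=x_0$, the point $u_k$ is determined before the samples of time $k$ are drawn, and

$$u_{k+1}=u_k-\eta(p_k+\bar\xi_k),\qquad p=\bar h+\pi+T^{-1}QR(1)\Phi\mathbf H .$$

Set

$$a=\|\Phi\mathbf H\|_K,\qquad b=L\|Y-u\|_K,\qquad P=\|p\|_K,\qquad\theta=\eta LT\le\tfrac1{24},$$

$$\nu=\eta L\sigma\sqrt{KT/N},\qquad\chi=\nu+\sqrt T\zeta_0+\|\pi\|_K+L\|E\|_K .$$

By (4) and smoothness,

$$\|p-\bar h\|_K\le a+\|\pi\|_K,\qquad\|\bar h-\nabla\mathcal F(u)\|_K\le b.\tag{7}$$

**Bound for $b$.** Balance gives $R(1)-QR(1)=\Pi R(1)Q$. Hence

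$$Y-u=-\eta\Big[\Big(R+\frac{R-R(1)}{T(z-1)}\Big)\Phi\mathbf H+\Lambda\Pi R(1)Q\mathbf H+R\Xi\Big]+E .$$

By (4), the filter applied to $\Phi\mathbf H$ has norm at most $2T$, and the filter applied to $Q\mathbf H=\bar h$ has norm at most $T$. The noise vectors are uncorrelated across agents and times, so the last condition in (4) gives $\|R\Xi\|_K^2\le KT\sigma^2/N$. Using (7),

$$b\le2\theta a+\theta\|\bar h\|_K+\nu+L\|E\|_K\le3\theta a+\theta P+\chi.\tag{8}$$

**Bound for $a$.** Let $\nabla f(x)$ be the matrix with rows $\nabla f_i(x)$, and let $\mathbf H^u_k=\nabla f(u_k)$. Then $\|\Phi(\mathbf H-\mathbf H^u)\|_K\le2b$. With the convention $u_k=x_0$ for $k<0$,

$$(\Phi\mathbf H^u)_k=\sum_{s\ge1}\lambda_s\big(\nabla f(u_k)-\nabla f(u_{k-s})\big)+(1-1/T)^k\,\nabla f(x_0).$$

The recursion for $u$ gives $\|u-u_{\cdot-s}\|_K\le\eta sP+\eta\sigma\sqrt{sK/N}$. Also $\sum_s\lambda_s\sqrt s\le\sqrt T$ and $\sum_k(1-1/T)^{2k}\le T$. Therefore

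$$a\le2b+\theta P+\chi.\tag{9}$$

Inequalities (8) and (9) yield $a\le4(\theta P+\chi)$ and $b\le\frac32(\theta P+\chi)$. By (7),

$$\|p-\nabla\mathcal F(u)\|_K^2\le(6\theta P+7\chi)^2\le P^2/8+98\chi^2 .$$

**Descent.** By smoothness,

$$\mathcal F(u_{k+1})\le\mathcal F(u_k)-\eta\langle\nabla\mathcal F(u_k),p_k+\bar\xi_k\rangle+L\eta^2\big(\|p_k\|^2+\|\bar\xi_k\|^2\big).$$

Take expectations, use $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$, and sum over $k<K$. Since $1-2\eta L-\frac18\ge\frac12$, we obtain

$$\|\nabla\mathcal F(u)\|_K^2+\tfrac12P^2\le\frac{2\Delta}\eta+\frac{2\eta L\sigma^2K}N+98\chi^2 .$$

Now $\sqrt{K\mathcal E_K}\le\|\nabla\mathcal F(u)\|_K+b$, and the same holds for $\bar y$. Since $\nu^2=\theta\eta L\sigma^2K/N$,

$$K\mathcal E_K\lesssim\frac\Delta\eta+\frac{\eta L\sigma^2K}N+T\zeta_0^2+\|\pi\|_K^2+L^2\|E\|_K^2.\tag{10}$$

This proves the bound in the lemma.

**Exactness.** Let $\sigma=0$ and $Z=0$, and let $X_0$ be arbitrary. Then $E_k$ decays geometrically, so the right side of (10) is bounded in $K$. Thus $\nabla\mathcal F(y_k^i)\to0$, and strong convexity gives $y_k^i\to x^*$. The gradients $\mathbf G_k$ therefore converge, and so does the stable component $(I-v\ell^\top)X_k$. Finally $\mathbf 1\ell^\top X_k=Y_k-C(I-v\ell^\top)X_k$ converges, and hence $X_k$ does. ∎

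### A.2 Proof of Proposition 3.1

Each $\mathbf r_i$ has entries summing to one. We may therefore take $v=\mathbf 1$ and $\ell=\mathbf 1/N$, and then $R(1)=C(I-W)^+B$.

The pseudoinverse of a Laplacian is $-\frac12\Pi\mathcal R\Pi$, where $\mathcal R$ is its matrix of effective resistances. Here $\mathcal R_{ab}=3|a-b|$ on the chain, and $\mathcal R_{ab}=3|a-b|-3(a-b)^2/N$ on the ring. Since $\Pi CQ=0$ and $QB\Pi=0$,

$$\Pi R(1)\Pi=-\tfrac12\Pi\,C\mathcal RB\,\Pi .$$

Let $m_i=\sum_aa\,(\mathbf r_i)_a$ and $m_i'=\sum_aa^2(\mathbf r_i)_a$. Note that $m_i=0$ for $i<N-1$. If $i<j$, the support of $\mathbf r_i$ lies weakly to the left of that of $\mathbf r_j$, and $m_i=0$. Hence

$$\sum_{a,b}(\mathbf r_i)_a(\mathbf r_j)_b|a-b|=m_j-m_i=m_i+m_j,\qquad\sum_{a,b}(\mathbf r_i)_a(\mathbf r_j)_b(a-b)^2=m_i'+m_j' .$$

A read and a write always have different indices. Each entry of $C\mathcal RB$ is therefore a function of its row plus a function of its column. So the weights are balanced, and Lemma 4.1 applies. ∎

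### A.3 Proof of Theorem 4.2

#### A.3.1 A criterion for small lag

Let $\Omega_n=\{z:|z|\ge1-\frac1{2n}\}$. On this set $|z|^{-n}\le2$.

**Lemma A.1.** *Let $1$ be a simple eigenvalue of $A$, with no other eigenvalue in $\Omega_n$. Suppose that*

$$C(zI-A)^{-1}B=\frac{t^\downarrow(z)\,t^\uparrow(z)^\top}{N(z-1)}+S(z),$$

*where $t^\downarrow$, $t^\uparrow$ and $S$ are analytic on $\Omega_n$, $t^\downarrow(1)=t^\uparrow(1)=\mathbf 1$ and $S(1)=0$. Suppose that on $\Omega_n$ all entries of $t^\downarrow$ and $t^\uparrow$ are $\lesssim1$ in modulus, and $\|S\|_F\le1$. Then the weights are balanced with lag $\lesssim n$.*

*If also $n\lesssim N$, and both $\|C\|$ and $\sup_{\Omega_n}\|(z-1)(zI-A)^{-1}\|$ are $N^{\mathcal O(1)}$, then the rounding claim of Theorem 4.2 holds.*

*Proof.* Comparing residues at $1$ gives $Cv\ell^\top B=Q$, so $v$ and $\ell$ can be normalized as required. The matrix

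$$NR(1)=(t^\downarrow)'(1)\mathbf 1^\top+\mathbf 1(t^\uparrow)'(1)^\top$$

vanishes when multiplied by $\Pi$ on both sides.

The set $\Omega_n$ contains the disc of radius $1/(2n)$ about $1$. The maximum principle on this disc gives $\|R-S\|_F\lesssim\min\{n,|z-1|^{-1}\}$ on $\Omega_n$. This yields the first and third conditions in (4). Applying the maximum principle to $(R(z)-R(1))/(z-1)$ yields the second.

For the last claim, let $V(z)=(z-1)(zI-A)^{-1}$, so that $V(1)=v\ell^\top$. Then $\mathbf 1\ell^\top=CV(1)$ has norm $N^{\mathcal O(1)}$. The filter taking $Z$ to $E$ in (6) is $C(V(z)-V(1))/(z-1)$, which has norm $N^{\mathcal O(1)}$ by the maximum principle. Now apply (10), using $L\le1/\eta$. ∎

#### A.3.2 The torus

Here we run the usual tree pipeline for delayed gradients (Agarwal & Duchi, 2011; You & Pu, 2025) on two disjoint sets of agents.

Number the columns of the $m_1\times m_2$ torus from $0$, where $m_1,m_2\ge2$. Let $\mathcal S$ consist of column $0$ and the odd rows outside column $1$. Let $\mathcal S'$ be its complement. Both sets are connected, and every $\mathcal N(i)$ meets both. Choose adjacent roots $o$ in column $0$ and $o'$ in column $1$. Choose spanning trees of $\mathcal S$ and $\mathcal S'$ with these roots and with depth less than $n=m_1+m_2\lesssim D$.

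Every agent reads one register of $\mathcal S$ and writes, with weight $1/N$, to one register of $\mathcal S'$. The matrix $A$ acts as follows:

- an agent in $\mathcal S\setminus\{o\}$ copies its parent's register;
- an agent in $\mathcal S'$ sums its children's registers;
- the root $o$ adds $x^{o'}$ to its own register.

The eigenvalue $1$ is simple and all others are $0$. Lemma A.1 applies with $S=0$ and with entries of $t^\downarrow$ and $t^\uparrow$ of the form $z^{-s}$, $0\le s\le n$. Apart from the loop at $o$, at most one directed path joins any two registers, and it has length at most $2n$. So the entries of $(z-1)(zI-A)^{-1}$ are $\lesssim1$ on $\Omega_n$.

#### A.3.3 The chain: two identical arms

A ring contains a spanning chain, so it remains to treat the chain. Let $n=\lfloor(N-1)/2\rfloor$. The chain consists of a root $0$ and two arms, labeled $+$ and $-$, each with agents $1,\dots,n$. If $N$ is even, one extra agent $\diamond$ follows agent $n$ of the $+$ arm.

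An *arm* is a recursion

$$x^i_{k+1}=M_{i,i-1}x_k^{i-1}+M_{ii}x^i_k+M_{i,i+1}x_k^{i+1},\qquad1\le i\le n,$$

where all $M_{i,i\pm1}$ are nonzero, $x^0$ is the root's register, and $x^{n+1}=0$. Its $i$th *static equation* is obtained by deleting the time indices. Let $M$ be the $n\times n$ matrix of the arm, and put

$$\Gamma(z)=(zI-M)^{-1},\qquad\psi(z)=M_{1,0}\,\Gamma(z)\mathbf e_1,\qquad\psi_0=1.$$

Thus $\psi$ is the response of the arm to the root. Our arms will have no eigenvalue in $\Omega_n$.

Given any values $(x^i,x^{i+1})$, the static equations $i,i-1,\dots,1$ can be solved backwards for $x^0$. Let $\mathbf r_i\in\mathbb R^n$ represent this linear functional, with the coefficient of $x^{n+1}$ dropped when $i=n$.

Let $\mu$ be the diagonal matrix with $\mu_1=1$ and $\mu_iM_{i,i+1}=\mu_{i+1}M_{i+1,i}$. Then $\Gamma\mu^{-1}$ is symmetric. Define

$$\mathbf w_i=M_{1,0}\,\mu^{-1}\mathbf r_i,\qquad t_i(z)=\mathbf r_i^\top\psi(z).$$

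Both $\mathbf r_i$ and $\mathbf w_i$ are supported on $\{i,i+1\}$, which we call edge $i$. They satisfy

$$t_i(1)=1,\qquad\mathbf e_1^\top\Gamma(z)\mathbf w_i=t_i(z),\qquad\mathbf r_i^\top\Gamma(1)\mathbf w_j=0\quad(i\ne j).\tag{11}$$

The first identity holds because $\psi(1)$ solves the static equations with $x^0=1$. The second follows from the symmetry of $\Gamma\mu^{-1}$. For the third, the same symmetry lets us assume $i<j$. Then $\Gamma(1)\mathbf w_j$ solves the static equations $1,\dots,i$ with $x^0=0$, so $\mathbf r_i$ returns $0$ on it.

**The scheme.** Agent $m$ of an arm lies on edges $m-1$ and $m$. It writes through the edge whose index has the parity of $n$, and we call this index $i(m)$. It reads with $\mathbf r_i$ on its other edge. Reading through edge $0$ means reading $x^0$, and writing through edge $0$ means writing directly to the root. The root reads and writes its own register. The updates are

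$$x_{\pm,k+1}=Mx_{\pm,k}+M_{1,0}\mathbf e_1x^0_k\mp\frac{\epsilon\eta}N\sum_{m\in\text{arm}\,\pm,\ i(m)\ge1}\mathbf w_{i(m)}\,g^m_k,$$

$$x^0_{k+1}=x^0_k+\frac{x^1_{+,k}-x^1_{-,k}}\epsilon-\frac\eta N\sum_{m\text{ writes to the root}}g^m_k,\tag{12}$$

where $\epsilon>0$ is a parameter.

If $\diamond$ exists, it is included in the sum for the $+$ arm with $i(\diamond)=n$. Its own register follows $x^\diamond_{k+1}=-\frac{\epsilon\eta}N(g_k^n+g^\diamond_k)$, and it reads

$$\mathbf r_n^\top x_+-\big(\mathbf r_n^\top\Gamma(1)\mathbf w_n\big)\,x^\diamond .$$

These operations are local, because $\mathbf r_n$ and $\mathbf w_n$ are multiples of $\mathbf e_n$.

**Verification.** In the coordinates $(x_+-x_-,\;x^0,\;x_++x_-,\;x^\diamond)$, the matrix $A$ is block triangular with diagonal blocks $M,1,M,0$.

The root's signal cancels in $x^1_+-x^1_-$. By (11), the root therefore has transfer relation $(z-1)x^0=-\frac\eta N\sum_mt_{i(m)}g^m$, where $t_0=1$ and $i(0)=0$. An agent reading through edge $i$ sees $t_ix^0$, plus a term proportional to $\epsilon$ from the gradients written into its arm.

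This is the form required by Lemma A.1. The entries of $t^\downarrow$ and $t^\uparrow$ are among the $t_i$. The nonzero entries of $S$ are $\pm\frac\epsilon N\mathbf r_i^\top\Gamma(z)\mathbf w_j$ with $i\ne j$ and, in the row of $\diamond$, also $\frac\epsilon N\mathbf r_n^\top\big(\Gamma(z)-\Gamma(1)/z\big)\mathbf w_n$. By (11), $S(1)=0$.

It remains to supply a good arm.

**Lemma A.2.** *There is an absolute integer $q\ge1$ such that for every $n>q$ some arm has the following properties. It has no eigenvalue in $\Omega_n$. On $\Omega_n$, $|t_i(z)|\lesssim1$ for all $i$. Its coefficients, the vectors $\mathbf r_i$ and $\mathbf w_i$, and $\sup_{\Omega_n}\|\Gamma\|$ are all of size $n^{\mathcal O(1)}$.*

Given this lemma, take $\epsilon=N^{-\kappa}$ with $\kappa$ a large constant, so that $\|S\|_F\le1$. All weights are then of size $N^{\mathcal O(1)}$. The block triangular form bounds $(z-1)(zI-A)^{-1}$ by $N^{\mathcal O(1)}$ on the boundary of $\Omega_n$, and hence on all of $\Omega_n$. Lemmas A.1 and 4.1 now give the theorem. The finitely many chains with $n\le q$ are covered by Theorem 5.1, whose proof is independent of this section. ∎

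#### A.3.4 Proof of Lemma A.2

**Step 1: the folded block.** Define signs by

$$s_1=1,\qquad s_{2^j}=-1\quad(j\ge1),\qquad s_{2^{j+1}-p}=-s_p\quad(0<p<2^j).$$

Consider positions $0,\dots,2^J$. An interior position $p$ has *level* $j$ if $2^j$ is the largest power of two dividing it. Each level is declared either *stored*, with $\phi_j=1/z$, or *virtual*, with $\phi_j=1$. Level $0$ is always stored. The transfer equation at a position of level $j$ is

$$x^p=s_p\,\phi_j\,(x^{p+1}-x^{p-1}).\tag{13}$$

Stored positions are registers. A virtual position lies between two registers, and both of their agents can compute its value immediately. Eliminating the virtual positions leaves a tridiagonal recursion with off-diagonal coefficients $\pm1$.

Level $j$ has $2^{J-1-j}$ positions. By binary expansion, the block can therefore have any prescribed number $m$ of registers, $1\le m\le n$, with $2^{J-1}\le m<2^J$.

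**Step 2: solving the block.** Put $\theta_0=1$, $\omega_j=\phi_j\theta_j$, $\theta_{j+1}=\theta_j\omega_j$ and $\rho_j=-(\theta_1+\dots+\theta_j)$. We claim the following for $z\ne0$ and $j\ge1$. On $[0,2^j]$, equations (13) have a unique solution for any boundary values $(a,b)$. In this solution:

- the midpoint equals $\omega_{j-1}(b-a)$;
- $x^1=\rho_ja+\theta_jb$;
- the coefficient of $a$ in $x^{2^j-1}$ is $-\theta_j$.

For $j=1$ this is (13). On $[0,2^{j+1}]$, the sign rule makes the right half, read backwards, a copy of the left half. If the midpoint has value $y$, the two halves have boundary values $(a,y)$ and $(b,y)$. The left and right neighbors of the midpoint are thus $-\theta_ja+\tau y$ and $-\theta_jb+\tau y$, with the same coefficient $\tau$.

The terms in $\tau$ cancel in (13), leaving $y=\omega_j(b-a)$. Then $x^1=\rho_ja+\theta_jy$ and $x^{2^{j+1}-1}=\rho_jb+\theta_jy$, which completes the induction.

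Uniqueness for all $z\neq0$ shows that the matrix of the block is nilpotent. The recursion also gives $\theta_J=z^{-m}$ and $\omega_j=z^{-\nu_j}$ with $1\le\nu_j\le\min\{2^j,n\}$. Hence on $\Omega_n$,

$$|\rho_J|\le2J,\qquad|\omega_j-1|\le3\epsilon_j,\qquad\text{where }\epsilon_j=\min\{1,2^j|z-1|\}.$$

By repeated halving, the values at any two consecutive positions, suitably ordered, are $P(z)(a,b)^\top$. Here $P=P_0P_1\cdots P_{J-1}$, and each $P_j$ is one of

$$\begin{pmatrix}1&0\\-\omega_j&\omega_j\end{pmatrix},\qquad\begin{pmatrix}0&1\\-\omega_j&\omega_j\end{pmatrix}.$$

**Step 3: a bound uniform in $J$.** We show that, for an absolute integer $q\ge1$,

$$\|P(1)^{-1}P(z)\|\lesssim(1+n|z-1|)^q\qquad\text{on }\Omega_n.\tag{14}$$

Let $\lambda=7/5$, so that $\lambda^2<2$ and $1+\lambda^3\le\lambda^4$. On $\mathbb C^2$ use the norm

$$\|(a,b)\|_*=\max\big\{|a|,\ |b|/\lambda,\ |b-a|/\lambda^2,\ |b-2a|/\lambda^3\big\}.$$

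At $z=1$, the two matrices turn the four forms $(a,\,b,\,b-a,\,b-2a)$ into

$$(a,\;b-a,\;b-2a,\;b-3a)\qquad\text{and}\qquad(b,\;b-a,\;-a,\;-a-b).$$

If $\|(a,b)\|_*\le1$, these are bounded in modulus by $(\lambda,\lambda^2,\lambda^3,1+\lambda^3)$. So $\|P_j(1)\|_*\le\lambda$, and $\|P_j(z)\|_*\le\lambda\,e^{\mathcal O(\epsilon_j)}$.

Each $P_j(1)$ has determinant one, and a $2\times2$ matrix of determinant one has the same spectral norm as its inverse. Hence $\|(P_j(1)\cdots P_{J-1}(1))^{-1}\|\lesssim\lambda^{J-j}$. Telescoping gives

$$P(1)^{-1}P(z)-I=\sum_{j<J}\big(P_j(1)\cdots P_{J-1}(1)\big)^{-1}\big(P_j(z)-P_j(1)\big)P_{j+1}(z)\cdots P_{J-1}(z).$$

The norm of this sum is $\lesssim\exp\big(\mathcal O(\sum_i\epsilon_i)\big)\sum_j\lambda^{2(J-j)}\epsilon_j$. Since $\lambda^2<2$ and $2^J\le2n$,

$$\sum_j\lambda^{2(J-j)}\epsilon_j\le2^J|z-1|\sum_j(\lambda^2/2)^{J-j}\lesssim n|z-1| .$$

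Also $\sum_i\epsilon_i\le3+\log_2(1+n|z-1|)$. This proves (14).

**Step 4: the arm.** We offset the growth in (14) with $q$ averaging stages. From here on, superscripts number the registers of the arm. The first $q$ registers follow

$$x^s_{k+1}=\Big(1-\frac1n\Big)x^s_k+\frac1n\big(x_k^{s-1}+\delta x_k^{s+1}\big).$$

The remaining $m=n-q$ registers form a folded block with boundary values $a=x^q$ and $b=x^{n+1}=0$.

We first bound the resolvent of the block. Let $\varphi^L$ and $\varphi^R$ be its solutions with boundary values $(0,1)$ and $(1,0)$. By Step 2, their entries are at most $2^{\mathcal O(J)}=n^{\mathcal O(1)}$ on $\Omega_n$. By the standard formula for a tridiagonal inverse, each resolvent entry is, up to sign, a product $\varphi^L_i\varphi^R_{i'}$ divided by the Wronskian of the two solutions.

The off-diagonal coefficients are $\pm1$, so the Wronskian has the same modulus on every edge. At the left end this modulus is $|\theta_J|$, which is at least $1$ for $|z|\le1$. The resolvent is therefore $n^{\mathcal O(1)}$ on the boundary of $\Omega_n$, and hence on $\Omega_n$.

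For $\delta=0$, the matrix $M$ is block triangular. Its diagonal blocks are the folded block and $q$ scalars $1-1/n$, whose resolvents are at most $2n$ on $\Omega_n$. So $\|\Gamma\|=n^{\mathcal O(1)}$ there. Now fix $\delta=n^{-\kappa'}$ with $\kappa'$ a large constant. By a Neumann series, $M$ still has no eigenvalue in $\Omega_n$, and $\|\Gamma\|=n^{\mathcal O(1)}$. We may also assume $10\delta\max\{2J,10\}\le1$.

**Step 5: the decoded signals.** For $1\le s\le q$ we have $\psi_s=\Lambda_n(\psi_{s-1}+\delta\psi_{s+1})$, where $\Lambda_n=1/(1+n(z-1))$. On $\Omega_n$,

$$|1+n(z-1)|\ge\max\{\tfrac12,\;n|z-1|-1\},\qquad\text{so}\qquad|\Lambda_n|\le\frac5{1+n|z-1|}.$$

Starting from $\psi_{q+1}=\rho_J\psi_q$, downward induction on $s$ gives $|\psi_s|\le2|\Lambda_n||\psi_{s-1}|$. Thus

$$|\psi_s|\le10^s(1+n|z-1|)^{-s}\qquad(s\le q).\tag{15}$$

The static equations of the first $q$ registers read $x^{s-1}=x^s-\delta x^{s+1}$. Solving them backwards from an edge $i\le q$ gives

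$$|x^0|\le2^q\big(|x^i|+\delta|x^{i+1}|\big).\tag{16}$$

By (15) and (16), $|t_i|\lesssim1$ for $i\le q$.

Now let $i>q$. Take the position of register $i$ and the next position of the block, and let $P$ be their matrix from Step 2. Their values are related to $(x^i,x^{i+1})$ by an invertible map with entries in $\{0,\pm1\}$ that does not depend on $z$. The static solution through $(\psi_i(z),\psi_{i+1}(z))$ therefore has boundary values

$$(\hat a,\hat b)^\top=P(1)^{-1}P(z)\,(\psi_q(z),0)^\top .$$

These are $\lesssim1$ by (14) and (15). That solution has $x^q=\hat a$ and $x^{q+1}=\rho_J(1)\hat a+\hat b$, so (16) gives $|t_i|\lesssim1$.

The same computation, applied to arbitrary values on edge $i$, gives $\|\mathbf r_i\|\lesssim\lambda^J=n^{\mathcal O(1)}$. Finally, $|\mu_{i+1}/\mu_i|=1$ for $i>q$, and the first $q$ ratios are at least $\delta/n$ in modulus. So $\|\mathbf w_i\|=n^{\mathcal O(1)}$. ∎

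### A.4 Proof of Theorem 5.1

#### A.4.1 Construction

We combine integral feedback (Wang & Elia, 2010) with a small perturbation of a directed tree, a device used for averaging by Olshevsky & Tsitsiklis (2009).

Suppose that no two branch vertices are adjacent. Root the tree at a branch vertex, or at an end if the tree is a path. Every integer at least $2$ is a sum of twos and threes. So there is a set $\mathcal S$, containing the root and all branch vertices, with the following properties. Consecutive vertices of $\mathcal S$ are at distance $2$ or $3$. Every other vertex either lies between two consecutive vertices of $\mathcal S$, or is a leaf attached to $\mathcal S$.

Define $A$ by the following rules, where $s,s'\in\mathcal S$ and paths are listed away from the root.

- On a path $s,t,s'$: $\ x^t\leftarrow x^t+\frac14(x^s-x^{s'})$.
- On a path $s,u,t,s'$: $\ x^u\leftarrow x^s+\delta(x^t-x^u)$ and $x^t\leftarrow x^t+\frac14\big(x^u-\delta(x^t-x^u)-x^{s'}\big)$.
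- For $s\in\mathcal S$: $\ x^s\leftarrow x^{\mathrm{parent}(s)}+\delta\sum_{c\text{ child of }s}(x^c-x^s)$, where the root uses its own register in the first term.
- A leaf outside $\mathcal S$ copies its parent.

All rows of $A$ sum to one. The first two rules imply:

(∗) If $(I-A)x$ vanishes outside $\mathcal S$, then $x$ is constant on $\mathcal S$.

For $\delta=0$, the matrix $A$ is block triangular. The root contributes the eigenvalue $1$. Each pair $(t,s')$ contributes a block with characteristic polynomial $(z-\frac12)^2$. All other eigenvalues are $0$. So for small $\delta>0$, the eigenvalue $1$ is simple and the others lie in the open unit disc.

Every edge then has nonzero weights in both directions. On a tree, the equations $\ell_ia_{ij}=\ell_ja_{ji}$ define a vector $\ell$ with no zero entry, and $\ell^\top A=\ell^\top$ because the rows sum to one. Since the eigenvalue is simple, we can normalize $\ell^\top\mathbf 1=1$.

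Each agent $j$ picks $s(j)\in\mathcal S\cap\mathcal N(j)$ and uses

$$c_j=\mathbf e_{s(j)},\qquad b_j=\frac{\mathbf e_{s(j)}}{N\ell_{s(j)}}.$$

This is in data-variant form, with $C\mathbf 1=\mathbf 1$ and $\ell^\top B=\mathbf 1^\top/N$. For $g\perp\mathbf 1$, the limit $x=\lim_{z\to1}(zI-A)^{-1}Bg$ exists and solves $(I-A)x=Bg$. By (∗), the vector $R(1)g=Cx$ is constant. The weights are therefore balanced, and Lemma 4.1 gives exactness.

#### A.4.2 Impossibility

Fix an exact scheme (2), with $d=1$ and the step size for $L=2$. A *test instance* has losses

$$f_j(x)=u_jx+\tfrac12(x-\theta)^2\,\mathbb 1_{\{j=a\}}$$

for some agent $a$. On test instances the update is jointly linear in $(X,\theta,u)$. If $\sum_ju_j=0$, the minimizer is $\theta$.

**Lemma A.3.** *At any fixed point $X$ of a test instance, every agent has a read $c$ with $c^\top X=x^*$.*

*Proof.* Starting the scheme at $X$ shows that $\Psi(X)=x^*$. Suppose that agent $j$ has no such read. Add to $f_j$ a smooth function that has nonzero slope at $x^*$, vanishes near the finitely many points read by $j$, and has second derivative at most $\frac12$ in modulus. The new losses are $2$-smooth with strongly convex average, and $X$ is still a fixed point. But the minimizer has moved, a contradiction. ∎

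A real vector space is not a finite union of proper subspaces. So on any *linear* family of fixed points of test instances, each agent has one read that returns $x^*$ throughout the family.

Now let $o$ and $o'$ be adjacent branch vertices of the tree. Choose two further neighbors $a,p$ of $o$, and two further neighbors $a',p'$ of $o'$. Take

$$f_a(x)=ux+\tfrac12(x-\theta)^2,\qquad f_{a'}(x)=-ux,$$

and let all other losses vanish. Let $X(\theta,u)$ be the limit from $X_0=0$. It is a fixed point and is linear in $(\theta,u)$.

Let $\mathcal B$ be the component of $G-o$ containing $p$. No nonzero gradient is written into $\mathcal B$. Its registers thus follow a recursion $x^{\mathcal B}_{k+1}=A'x_k^{\mathcal B}+\mathbf a\,x^o_k$, and they stay in $\mathcal K=\operatorname{span}\{(A')^t\mathbf a:t\ge0\}$. Consider the map

$$\mathbb R\times\mathcal K\to\mathcal K,\qquad(x^o,x)\mapsto(I-A')x-\mathbf a\,x^o .$$

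It is onto, because $(A')^t\mathbf a=\mathbf a-(I-A')\sum_{s<t}(A')^s\mathbf a$. Its kernel is therefore a line, and this line contains the restriction of every $X(\theta,u)$ to $\{o\}\cup\mathcal B$.

Agent $p$ has a read, supported on $\{o\}\cup\mathcal B$, that returns $\theta$ for all $(\theta,u)$. This read is nonzero on the line. Hence $\theta=0$ forces $x^o=0$. The same argument with $p'$ shows that $\theta=0$ forces $x^{o'}=0$.

Take $X(0,1)$, and set to zero all registers and all losses on the $o'$ side of the edge $oo'$. The registers at $o$ and $o'$ were zero already, and both of these agents have zero loss. So every equation on the $o$ side is unchanged, and every equation on the $o'$ side reads $0=0$.

We have produced a fixed point of the test instance whose only nonzero loss is $f_a(x)=x+x^2/2$. Its minimizer is $-1$, but every read of $p'$ returns $0$. This contradicts Lemma A.3. ∎

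### A.5 Proof of Proposition 5.2

Let $n=\lfloor(N-1)/2\rfloor$. Theorem 5.1 covers $n\le1$, so assume $n\ge2$. Apply the rules of Appendix A.4.1 to the path $0,\dots,n$, with $0,n\in\mathcal S$, and use rows $1,\dots,n$ as the arm in (12).

Each agent picks a vertex $s\in\mathcal S$ in its neighborhood. If $s=0$, it reads and writes the root. Otherwise it uses $\mathbf e_s$ and $M_{1,0}\mu^{-1}\mathbf e_s$ in place of $\mathbf r_i$ and $\mathbf w_i$. The agent $\diamond$, if present, picks $s=n$ and sets its own register to zero. This scheme is in data-variant form.

By (∗), $\psi_s(1)=1$ and $\mathbf e_s^\top\Gamma(1)\mathbf e_{s'}=0$ for all $s,s'\in\mathcal S\setminus\{0\}$. The verification in Appendix A.3.3 therefore applies, with $\psi_s$ in place of $t_i$.

For $\delta=0$, a gap of length $2$ multiplies $\psi_s$ by $(2z-1)^{-2}$, and a gap of length $3$ multiplies it by $z^{-1}(2z-1)^{-2}$. On $\Omega_n$, both $|z|$ and $|2z-1|$ are at least $1-1/n$. Hence $|\psi_s|\le(1-1/n)^{-n}\le4$.

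By continuity, for small $\delta>0$ the arm has no eigenvalue in $\Omega_n$, and $|\psi_s|\le5$ there. Choose $\epsilon$ so small that $\|S\|_F\le1$, and apply Lemma A.1. ∎

### A.6 Proof of Theorem 5.3

Use the test instances of Appendix A.4.2 with a fixed agent $a$. Let $\mathcal Z$ be the vector space of triples $(X,\theta,u)$ such that $\sum_ju_j=0$ and $X$ is a fixed point. By exactness, every such pair $(\theta,u)$ occurs, so $\dim\mathcal Z\ge N$. By Lemma A.3, each agent $j$ has a nonzero read $c^j$ with $(c^j)^\top X=\theta$ on all of $\mathcal Z$.

Let $\beta_j$ be the sum of the writes of agent $j$. It is nonzero, since otherwise changing $u_j$ alone would move the minimizer without changing the iterates. When $X=0$ and $\theta=0$, the fixed-point equation reduces to

$$\sum_ju_j\beta_j=0.\tag{17}$$

Suppose that every agent reads only its own register. Then $\theta=0$ forces $X=0$, so (17) holds for every $u\perp\mathbf 1$. Hence all the $\beta_j$ are equal. A vertex in their common support lies in every $\mathcal N(j)$, contrary to the hypothesis.

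Suppose instead that every agent writes only to its own register. Then $X=0$ forces $\theta=0$, and (17) forces $u=0$. The projection $(X,\theta,u)\mapsto X$ is thus injective on $\mathcal Z$, and so it maps onto $\mathbb R^N$. Hence all the $c^j$ are equal. A vertex in their common support again lies in every $\mathcal N(j)$, a contradiction. ∎
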